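\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}\newcommand{\cS}{\mathcal S}\newcommand{\cI}{\mathcal I}
\newcommand{\bx}{\boldsymbol x}\newcommand{\by}{\boldsymbol y}\newcommand{\bz}{\boldsymbol z}
\newcommand{\bc}{\boldsymbol c}\newcommand{\bu}{\boldsymbol u}\newcommand{\bv}{\boldsymbol v}
\newcommand{\bg}{\boldsymbol g}\newcommand{\ba}{\boldsymbol a}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\FF}{\mathbb F}
\newcommand{\val}{\mathrm{val}}\newcommand{\Exc}{\mathrm{Exc}}\newcommand{\co}{\mathrm{co}}
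\newcommand{\Regret}{\mathrm{Regret}}

\title{On the Computational Price of Matching Hedge\\in Combinatorial Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much regret must be given up to learn in polynomial time over a set $\cX\subseteq\{0,1\}^d$, when linear losses are bounded by one on every action. Fan et al.\ showed that the $O(\sqrt{T\log|\cX|})$ regret of \textsc{Hedge} is near-optimal on every $\cX$, and asked for efficient regularizers or perturbed leaders with a comparable guarantee. If one-way functions exist, there are none, even when exact linear optimization over $\cX$ takes polynomial time. For all $\alpha\in(0,1)$ and $\varepsilon>0$, we construct such sets with $\log|\cX|\le d^\alpha$ on which every polynomial-time learner has regret $\Omega(d^{(1+\alpha)/4-\varepsilon}\sqrt T)$. The gap to \textsc{Hedge} approaches $d^{1/4}$. No oracle is involved and nothing about the set is secret: the learner may spend unlimited time preprocessing it. The exponent is optimal for every $\alpha$. The assumption is also necessary, because any such separation against an efficient adversary yields a one-way function. Finally, we show that the polynomial dependence on $d$ disappears when $\cX$ is the vertex set of an explicit linear program in standard form.
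\end{abstract}

\section{Introduction}

The \textsc{Hedge} algorithm \cite{FS} has regret $O(\sqrt{T\log K})$ against the best of $K$ experts. In a combinatorial setting, the experts are the elements of a set $\cX\subseteq\{0,1\}^d$, such as paths, matchings, or strategies in an extensive-form game, and losses are linear. Fan, Maiti, Jamieson, Ratliff and Farina \cite{Fan} proved that, when each action's loss lies in $[-1,1]$, \textsc{Hedge} is optimal up to a factor of $\sqrt{\log d}$ on every such set.

This nearly settles the statistical question. However, \textsc{Hedge} keeps one weight per action. It can be implemented efficiently when a weighted counting problem over $\cX$ is easy \cite{TW,KMWU}, but counting is often much harder than optimizing. Linear optimization alone suffices for regret $\mathrm{poly}(d)\sqrt T$ \cite{KV}, which may be far above the rate of \textsc{Hedge}.

Fan et al.\ therefore asked whether combinatorial sets have efficiently constructible near-optimal regularizers, and conjectured that a lifted negative entropy provides them. They also asked for a near-optimal variant of Follow-the-Perturbed-Leader (\textsc{FTPL}). Behind both problems is the following question.
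\begin{center}\itshape
If we can optimize over $\cX$ in polynomial time, how close to the regret of \textsc{Hedge}\\ can we get in polynomial time?
\end{center}

\subsection{Our Contributions}

Call $\cX$ \emph{tractable} if exact linear optimization over it takes deterministic polynomial time. We answer the question up to a factor of $d^\varepsilon$, for every $\varepsilon>0$ (see Table~\ref{tab}).

\begin{itemize}
\item \textbf{Suboptimality of Every Efficient Learner:} Assuming one-way functions, Theorem~\ref{thm:main} gives tractable sets with $\log|\cX|\le d^\alpha$ on which every efficient learner has regret $\Omega(d^{(1+\alpha)/4-\varepsilon}\sqrt T)$. The set is fixed before the learner, which may be any polynomial-size circuit. So the obstacle is not merely the cost of finding a good regularizer or perturbation. No good one can be run efficiently.
\item \textbf{Optimality of the Exponent:} Gaussian \textsc{FTPL} with a precomputed covariance has regret $O((d\log|\cX|)^{1/4}\sqrt T)$ (Proposition~\ref{prop:upper}). This follows from standard arguments and matches the lower bound for every $\alpha$.
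\item \textbf{Necessity of the Assumption:} Theorem~\ref{thm:equiv} shows that an efficient adversary can keep all efficient learners away from the guarantee of \textsc{Hedge} on some tractable family if and only if one-way functions exist.
\end{itemize}

We also show that an explicit polyhedral description can be worth more than an optimization algorithm.

\begin{itemize}
\item If $\co(\cX)=\{\bx\ge0:A\bx=\boldsymbol f\}$, then a polynomial-time \textsc{FTPL} algorithm has regret $O(\sqrt T\log|\cX|\log^{5/2}d)$, however dense the actions are (Theorem~\ref{thm:lp}).
\end{itemize}

\begin{table}[h]\centering
\begin{tabular}{lll}\toprule
Decision sets & Learner & Regret divided by $\sqrt T$\\\midrule
each $\cX$ & unbounded time & $\sqrt{\log|\cX|}$, up to $\sqrt{\log d}$ \cite{Fan}\\
worst tractable $\cX$ & efficient & $(d\log|\cX|)^{1/4}$, up to $d^\varepsilon$\\
standard-form linear programs & efficient & $O(\log|\cX|\log^{5/2}d)$\\\bottomrule
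\end{tabular}
\caption{Summary of rates. The lower bound in the second row assumes one-way functions.}\label{tab}
\end{table}

\subsection{Related Works}

\textbf{Optimal Regularizers.} Near-optimal regularizers exist very generally \cite{SST}. Gatmiry, Schneider and Jegelka \cite{GSJ} compute one in time exponential in $d$, and show that verifying strong convexity is hard. Hardness of verification does not exclude efficient learning. On treeplexes, an efficient implementation of \textsc{Hedge} is minimax optimal \cite{Sol}.

\textbf{Perturbed Leaders.} Gaussian perturbations were analyzed in \cite{ALST,CH}. Negrea, Terenin and Farina \cite{NTF} allow arbitrary covariances. For nonnegative losses and actions with at most $m$ ones, they obtain regret $O(\sqrt{Tm\log|\cX|})$. They also recover the rate of \textsc{Hedge} after a non-constructive re-encoding of $\cX$. Our lower bound implies that such a re-encoding cannot always keep optimization efficient.

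\textbf{Computational Lower Bounds.} Hazan and Koren \cite{HK} and Kozachinskiy and Steifer \cite{KS} prove lower bounds for learners that reach the experts only through an oracle. Awasthi et al.\ \cite{ACLR} derive a regret gap from planted clique, for a problem whose offline version is NP-hard. The closest cryptographic result is due to Blum \cite{Blum}, extended to regret by Bun \cite{Bun}. It gives a class that is efficiently PAC learnable but not efficiently online learnable. We borrow its idea of revealing a one-way sequence in reverse. Blum's class has fewer concepts than domain points, so it is easy for a learner whose time is polynomial in the domain size $d$, as here.

\textbf{Tools.} We use the codes of Parvaresh and Vardy \cite{PV}, in the form analyzed by Guruswami, Umans and Vadhan \cite{GUV}, and the $\ell_1+\ell_2$ splitting of Rademacher sums \cite{MS}. Prediction by inversion goes back to \cite{ILuby,ILevin}. Section~\ref{sec:lp} adapts the vertex-counting argument of \cite{FLM,Bar} and the isolation argument of \cite{MVV}.

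\section{Preliminaries}

In round $t$, the learner plays $\bx_t\in\cX$ and then sees a loss vector $\by_t\in\cY$. Its regret is
\[
\Regret(T):=\sum_{t=1}^T\langle\bx_t,\by_t\rangle-\min_{\bx\in\cX}\sum_{t=1}^T\langle\bx,\by_t\rangle .
\]
Adversaries are oblivious, and we use the normalization of \cite{Fan}.
\begin{assumption}
$\cY=\{\by\in\RR^d:|\langle\bx,\by\rangle|\le1\text{ for all }\bx\in\cX\}$.
\end{assumption}
Under this assumption, \textsc{Hedge} has expected regret at most $\sqrt{2T\ln|\cX|}$.

\paragraph{Efficient Computation}
All objects come in families indexed by a sufficiently large integer $\lambda$, and $d$ and $T$ are bounded by polynomials in $\lambda$. \emph{Efficient} means computed by randomized circuits of size polynomial in $\lambda$. An efficient learner computes $\bx_t$ from $\by_1,\dots,\by_{t-1}$ and a random string shared across rounds. Its circuits may depend on $\cX$ and $T$ in any way, which models unlimited preprocessing. An efficient adversary maps random bits to a sequence in $\cY^T$.

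A family of sets is \emph{tractable} if each set has a description of polynomial length, and one deterministic polynomial-time algorithm maps the description and any $\bc\in\mathbb Q^d$ to a maximizer of $\langle\bc,\bx\rangle$ over $\cX$.

\paragraph{One-Way Functions}
A one-way function is computed by polynomial-size circuits, and no efficient algorithm inverts it on a random input with non-negligible probability. Two distributions are \emph{indistinguishable} if every efficient test has negligible advantage between them. We use two known results.

\begin{lemma}[\cite{HILL}]\label{lem:prg}
If one-way functions exist, then for every polynomial $b=b(\lambda)$ there are polynomial-size circuits $G:\{0,1\}^\lambda\to\{0,1\}^\lambda\times\{\pm1\}^b$ whose output on a uniform input is indistinguishable from uniform.
\end{lemma}

\begin{lemma}[\cite{ILuby}]\label{lem:il}
Let $f$ have polynomial-size circuits, let $\omega$ be a uniform input, and let $p$ be a polynomial. Suppose that for every efficient $I$ and all large $\lambda$, the pairs $(\omega,f(\omega))$ and $(I(f(\omega)),f(\omega))$ have total variation distance above $1/p(\lambda)$. Then one-way functions exist.
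\end{lemma}

\paragraph{General Notation}
We write $[k]=\{1,\dots,k\}$, $\bx[I]$ for a subvector, $\co(\cdot)$ for the convex hull, and $\val(\cS,\bc):=\max_{\bz\in\cS}\langle\bc,\bz\rangle$. The base of $\log$ is two.

\section{A Tractable Set with Hidden Actions}\label{sec:set}

A small set of pseudorandom actions is hard to learn, but it is also hard to optimize over. We must add actions that make optimization easy without helping the learner. Every binary action is the unique maximizer of some objective, so the optimization algorithm has to be able to output all of them. Our construction ensures that a hidden action is needed only for objectives from which its key can be decoded.

We work with vectors in $\{\pm1\}^d$ until the last step. Fix a constant integer $D\ge2$, and set
\[
b=\lambda^{D^2},\qquad r=\lambda^3,\qquad M=br^D,\qquad d_h=(bM)^h,\qquad d=d_D=\lambda^{2D^3+3D^2}.
\]
Let $s$ be the constant with $\lambda^s=d^3$, and let $q$ be the least power of two with $q\ge b$. The elements of $\Sigma:=\FF_q^s$ are called \emph{symbols}. All these quantities, including $|\Sigma|$, are polynomial in $\lambda$.

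\subsection{Fillers, Placements and Thin Sets}

For $0\le h<D$, a vector of length $d_{h+1}$ consists of $b$ \emph{blocks} of length $Md_h$. A block will be filled in one of two ways.

\paragraph{Fillers}
Let $H$ consist of the first $Md_h$ columns of the smallest Sylvester--Hadamard matrix with that many columns. The set $\cF_h\subseteq\{\pm1\}^{Md_h}$ contains each vector that can be cut into at most $3\lambda$ intervals, on each of which it agrees with some row of $H$ or of $-H$.

\paragraph{Placements}
Split $[Md_h]$ into $d_h$ consecutive groups of size $M$. A \emph{placement} is given by a sign vector $\bxi\in\{\pm1\}^{Md_h}$ and one coordinate $k_i$ from each group $i$. It is the map $\pi:\{\pm1\}^{d_h}\to\{\pm1\}^{Md_h}$ with
\[
\pi(\bz)[k_i]=\bxi[k_i]\,\bz[i],\qquad \pi(\bz)[k]=\bxi[k]\quad\text{for all other }k .
\]
Thus $\langle\bc,\pi(\bz)\rangle$ is a constant plus $\langle\bc',\bz\rangle$, where $\bc'[i]=\bxi[k_i]\bc[k_i]$. We call $\bc'$ the \emph{pullback} of $\bc$.

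Suppose that we have a placement $\pi_{h,\sigma}$ for each $h<D$ and $\sigma\in\Sigma$. Define the \emph{thin sets} $\cB_h\subseteq\{\pm1\}^{d_h}$ recursively, starting from $\cB_0=\{\pm1\}$. A vector lies in $\cB_{h+1}$ if each of its blocks is in $\cF_h$, except for at most $r$ blocks that lie in $\bigcup_\sigma\pi_{h,\sigma}(\cB_h)$. The symbols that are \emph{exceptional} for an objective $\bc\in\RR^{Md_h}$ are
\[
\Exc_h(\bc):=\big\{\sigma\in\Sigma:\ \val(\pi_{h,\sigma}(\cB_h),\bc)>\val(\cF_h,\bc)\big\}.
\]

\begin{lemma}\label{lem:place}
For any placements, $\ln|\cB_h|\le3br^h$ for all $h\le D$. If the placements are independent and uniformly random, then with probability at least $1-D2^{-d^2}$,
\[
|\Exc_h(\bc)|<3d^2\qquad\text{for all $h<D$ and all }\bc\in\RR^{Md_h}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:set}. From now on, we fix placements with this property. They are public.

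\subsection{Keys and Their Symbols}

Fix distinct $\gamma_1,\dots,\gamma_b\in\FF_q$ and an irreducible $E\in\FF_q[Y]$ of degree $\lambda$. For a \emph{key} $w\in\{0,1\}^\lambda$, let $f_w$ be the polynomial of degree below $\lambda$ with coefficient vector $w$. Put $f_{w,i}:=f_w^{\lambda^i}\bmod E$, and define
\[
\sigma_j(w):=\big(f_{w,0}(\gamma_j),\dots,f_{w,s-1}(\gamma_j)\big)\in\Sigma,\qquad j\in[b].
\]
This is a Parvaresh--Vardy code. The next lemma is a form of its list-recovery property \cite{PV,GUV}. Appendix~\ref{app:set} includes the short proof.

\begin{lemma}\label{lem:decode}
Given sets $\Lambda_1,\dots,\Lambda_b\subseteq\Sigma$ of size below $3d^2$, a deterministic polynomial-time algorithm outputs a list that contains every key $w$ with $\sigma_j(w)\in\Lambda_j$ for more than $r$ indices $j$.
\end{lemma}

\subsection{The Decision Set}

Let $G:\{0,1\}^\lambda\to\{0,1\}^\lambda\times\{\pm1\}^b$ be any polynomial-size circuit. Take the complete $b$-ary tree of height $D$. It has $L:=b^D\ge d^{1/2-1/D}$ leaves. List its internal nodes in preorder as $v_1,\dots,v_n$.

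Given a \emph{stage} $i\in\{0,\dots,n+1\}$ and a key $w$, set $w_i:=w$. Derive all earlier keys, together with label vectors, by
\[
(w_p,\ba_p):=G(w_{p+1}),\qquad p=i-1,\dots,1 .
\]
We assign to each node $v$ of height $h$ a set $\cS(v)\subseteq\{\pm1\}^{d_h}$ of possible \emph{contents}.
\begin{enumerate}
\item If $v$ is a leaf, say the $j$-th child of $v_p$, then $\cS(v)=\{\ba_p[j]\}$ when $p<i$, and $\cS(v)=\cB_0$ otherwise.
\item If $v=v_p$ with $p>i$, then $\cS(v)=\cB_h$.
\item If $v=v_p$ with $p\le i$, and its children are $u_1,\dots,u_b$, then
\[
\cS(v)=\prod_{j=1}^b\pi_{h-1,\sigma_j(w_p)}\big(\cS(u_j)\big).
\]
\end{enumerate}
Let $\cS_{i,w}$ be the set assigned to the root. In particular, $\cS_{0,w}=\cB_D$, and $\cS_{n+1,w}$ is a single vector. The decision set is
\[
\cX_G:=\Big\{\tfrac12(\boldsymbol 1+\bz):\ \bz\in\bigcup_{i=0}^{n+1}\ \bigcup_{w\in\{0,1\}^\lambda}\cS_{i,w}\Big\}\subseteq\{0,1\}^d .
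\]
The union runs over all keys, so the description of $\cX_G$ singles out none of them.

Given a node and one symbol for each edge on the path to it, we can pull an objective $\bc\in\RR^d$ back to that node. At each edge, we take the block of the child and pull it back through the placement for that edge's symbol. The following lemma drives the optimization algorithm.

\begin{lemma}\label{lem:back}
Fix $\bc\in\RR^d$. Among the pairs $(i,w)$ that maximize $\val(\cS_{i,w},\bc)$, take one with the smallest $i$, and suppose that $i\ge1$. Then $i\le n$. Let $h$ be the height of $v_i$, and let $\bc_1,\dots,\bc_b$ be the blocks of the pullback of $\bc$ to $v_i$ along the symbols used in $\cS_{i,w}$. Then $\sigma_j(w)\in\Exc_{h-1}(\bc_j)$ for more than $r$ indices $j$.
\end{lemma}

\begin{proof}
We have $\cS_{n+1,w}\subseteq\cS_{n,w_n}$, so $i\le n$ by minimality. Take an optimal $\bz\in\cS_{i,w}$. Each child of $v_i$ is assigned $\cB_{h-1}$. Hence block $j$ of the content of $v_i$ lies in $\pi_{h-1,\sigma_j(w)}(\cB_{h-1})$.

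Suppose that at most $r$ indices have $\sigma_j(w)\in\Exc_{h-1}(\bc_j)$. For every other $j$, replace block $j$ by a maximizer of $\bc_j$ over $\cF_{h-1}$. The objective does not decrease, and the new content of $v_i$ lies in $\cB_h$.

Now compare with stage $i-1$ and key $w_{i-1}$ (any key if $i=1$). That stage assigns $\cB_h$ to $v_i$. Outside the subtree of $v_i$, it uses the same placements and labels, except that any leaves attached to $v_{i-1}$ become free. So the modified vector lies in $\cS_{i-1,w_{i-1}}$, contradicting the minimality of $i$.
\end{proof}

Since $D$ is constant, we can try all symbols on the path to $v_i$. Lemmas~\ref{lem:place} and~\ref{lem:decode} then recover $w$, and $G$ supplies the earlier keys. The algorithm never has to invert $G$.

\begin{theorem}\label{thm:set}
The family $\cX_G$ is tractable, and $\log|\cX_G|\le d^{2/D}$.
\end{theorem}

The details are in Appendix~\ref{app:set}. No cryptographic assumption has been used so far.

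\section{The Sub-Optimality of Efficient Learners}\label{sec:lower}

Now let $G$ be the generator of Lemma~\ref{lem:prg}. Draw $w_{n+1}$ uniformly, and let $\bz_*$ be the only element of $\cS_{n+1,w_{n+1}}$. Number the leaves from left to right. The placements carry leaf $\ell$ to a coordinate $\kappa_\ell\in[d]$. Its position is determined by keys up to that of its parent, whereas its label comes from the next key.

\begin{lemma}\label{lem:unpred}
Let $W_\ell:=(\kappa_1,\dots,\kappa_\ell,\bz_*[\kappa_1],\dots,\bz_*[\kappa_{\ell-1}])$, and let $\zeta$ be an independent uniform sign. For every choice of $\ell=\ell(\lambda)\in[L]$, the pairs $(W_\ell,\bz_*[\kappa_\ell])$ and $(W_\ell,\zeta)$ are indistinguishable.
\end{lemma}

Thus a set with at most $2^{d^{2/D}}$ actions presents an efficient learner with almost $\sqrt d$ unpredictable bits. This gives our main result.

\begin{theorem}\label{thm:main}
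Assume that one-way functions exist. For all $\alpha\in(0,1)$ and $\varepsilon>0$, there is a tractable family $\cX\subseteq\{0,1\}^d$, with $d\ge\lambda$ and $\log|\cX|\le d^\alpha$, that has the following property. For every polynomially bounded horizon $T$, there is an efficient adversary against which every efficient learner satisfies
\[
\EE[\Regret(T)]\ \ge\ \frac14\sqrt{T\cdot\min\big\{T,\ d^{(1+\alpha)/2-\varepsilon}\big\}}-o(1).
\]
Each nonzero loss vector is plus or minus a standard basis vector. The bound holds even if the learner may play any point of $[0,1]^d$ and is told the support of $\by_t$ before round $t$.
\end{theorem}

\begin{proof}[Proof sketch]
The adversary spends an equal number of rounds on each coordinate $\kappa_\ell$ in turn. It plays random signs there, negating all of them if necessary so that their sum favors $\bz_*$. By Lemma~\ref{lem:unpred}, these signs look like fair coins to the learner. Meanwhile, $\bz_*$ gains $\Omega(\sqrt{T/L})$ on each of the $L$ coordinates. Taking a product of copies of $\cX_G$ gives every value of $\alpha$. Appendix~\ref{app:lower} contains the full proof.
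\end{proof}

For $T\ge d$, the ratio to the guarantee of \textsc{Hedge} is $\Omega(d^{(1-\alpha)/4-\varepsilon/2})$. For $d^\alpha\ll T\le d^{(1+\alpha)/2-\varepsilon}$, \textsc{Hedge} has vanishing average regret and every efficient learner has linear regret.

The theorem applies to mirror descent with any regularizer, on $\co(\cX)$ or on a lift of it, whose iterates can be computed efficiently. It also applies to \textsc{FTPL} with any efficiently samplable perturbation, even one adapted to $\cX$ and to the history. For efficient algorithms, both questions of \cite{Fan} recalled in the introduction therefore have negative answers.

\section{The Optimality of the Exponent and of the Assumption}\label{sec:tight}

Combining the usual analysis of perturbed leaders \cite{KV,ALST} with John's theorem gives a matching upper bound.

\begin{proposition}\label{prop:upper}
For every $\cX\subseteq\{0,1\}^d$ and every $T$, there is a Gaussian perturbation for which \textsc{FTPL} has expected regret at most $2(2d\ln|\cX|)^{1/4}\sqrt T$. On a tractable family, an efficient learner attains this bound up to an additive $1$.
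\end{proposition}

When $\log|\cX|\le d^\alpha$, this is $O(d^{(1+\alpha)/4}\sqrt T)$. So, in the worst case over tractable sets, one optimization call per round is as good as any efficient computation, up to $d^\varepsilon$.

\begin{theorem}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}
\item One-way functions exist.
\item There are a tractable family, a polynomially bounded horizon, and an efficient adversary such that every efficient learner has $\EE[\Regret(T)]>\sqrt{2T\ln|\cX|}+1$ for all large $\lambda$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that an additive gap of $1$ on one tractable family implies a multiplicative gap of almost $d^{1/4}$ on another. Both proofs are in Appendix~\ref{app:tight}.

\section{Dimension-Free Regret for Integral Linear Programs}\label{sec:lp}

Many decision sets come with a description
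\begin{equation}\label{eq:lp}
\co(\cX)=\{\bx\in\RR^d_{\ge0}:A\bx=\boldsymbol f\}.
\end{equation}
After slack coordinates are appended, this covers unit-capacity flows, bipartite matchings, the ideals of a partial order, and any polytope whose defining inequalities have slack $0$ or $1$ at every vertex. For paths in a DAG, Maiti et al.\ \cite{Maiti} give an equivalent encoding in which each action has $O(\log|\cX|)$ ones. We show that a sparse encoding exists whenever \eqref{eq:lp} holds.

\begin{theorem}\label{thm:lp}
Suppose that $\cX\subseteq\{0,1\}^d$ satisfies \eqref{eq:lp} and $|\cX|\ge2$. Given rational $A$ and $\boldsymbol f$, a randomized polynomial-time algorithm finds $\cI\subseteq[d]$ such that $\bx\mapsto\bx[\cI]$ is injective on $\cX$ and
\[
\EE\max_{\bx\in\cX}\|\bx[\cI]\|_1=O(\log|\cX|\log^2d).
\]
\textsc{FTPL} with exponential perturbations on $\cI$ has expected regret $O(\sqrt T\log|\cX|\log^{5/2}d)$.
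\end{theorem}

The proof is in Appendix~\ref{app:lp}. This bound is not near-optimal, since it loses a factor of $\sqrt{\log|\cX|}$ besides logarithms. It does rule out the behavior of Theorem~\ref{thm:main} for small $\alpha$.

\section{Conclusion and Future Works}

Assuming one-way functions, the worst-case regret of efficient learning on tractable combinatorial sets is $(d\log|\cX|)^{1/4}\sqrt T$ up to $d^\varepsilon$, for polynomial horizons $T\ge d$. Preprocessing does not improve this rate, and against efficient adversaries the assumption is necessary.

Our hard sets are artificial, their actions are dense, and their placements are chosen at random. We do not know whether a classical optimization problem exhibits a polynomial gap. For actions with at most $m$ ones, Lemma~\ref{lem:sparse} gives regret $O(m\sqrt{T\log d})$, and it is open whether $\sqrt{mT}\,\mathrm{polylog}(d)$ is efficiently attainable. It is also open whether the rate of \textsc{Hedge} is efficiently attainable under \eqref{eq:lp}, or from any polynomial-size extended formulation.

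\appendix

\section{Deferred Proofs from Section~\ref{sec:set}}\label{app:set}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
Fix $h<D$, and write $N=Md_h$, so that $\lambda\le N\le d$.

\textbf{Counting.} There are at most $N^{3\lambda}$ partitions into at most $3\lambda$ intervals, and at most $4N$ signed rows for each interval. For large $\lambda$, we therefore have $\ln|\cF_h|\le\lambda^2$, and also $\ln|\Sigma|\le\lambda$. Moreover,
\[
|\cB_{h+1}|\le2^b\,|\cF_h|^b\,\big(|\Sigma||\cB_h|\big)^r .
\]
Since $r\le b$, this gives $\ln|\cB_{h+1}|\le br+r\ln|\cB_h|$. By induction, $\ln|\cB_h|\le r^h+b(r+\dots+r^h)\le3br^h$ for all $h\le D$. In particular,
\begin{equation}\label{eq:M}
2\ln|\cB_h|\le6br^{D-1}\le M\qquad\text{for }h<D.
\end{equation}

The set $\cB_h$ depends only on placements below height $h$, and we condition on those. We claim that, for a fixed $\bc\in\RR^N$ and a uniformly random placement $\pi$,
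\begin{equation}\label{eq:one}
\PP\big[\val(\pi(\cB_h),\bc)>\val(\cF_h,\bc)\big]\le e^{-\lambda/40}.
\end{equation}
Let $\tau$ be the $\lambda$-th largest of the numbers $|\bc[k]|$. If $\tau=0$, a filler can give each nonzero coordinate its own interval. Then $\val(\cF_h,\bc)=\|\bc\|_1$, and \eqref{eq:one} is trivial. Otherwise, let $\bu$ be $\bc$ clipped coordinatewise to $[-\tau,\tau]$. Note that $\|\bu\|_2^2\ge\lambda\tau^2$.

\textbf{The value of the fillers.} Scan $[N]$ from left to right, closing an interval $I$ as soon as $\|\bu[I]\|_2^2\ge\|\bu\|_2^2/\lambda$. This produces at most $\lambda+1$ intervals, each with $\|\bu[I]\|_2^2\le2\|\bu\|_2^2/\lambda$. Fewer than $\lambda$ coordinates have $|\bc[k]|>\tau$. Making each of them a separate interval leaves at most $3\lambda$ intervals.

The columns of $H$ are orthogonal. So on any interval $I$, the squared inner product of $\bc[I]$ with a uniformly random row has mean $\|\bc[I]\|_2^2$. Some signed row therefore achieves at least $\|\bc[I]\|_2$. Using $\sum_I\|\bu[I]\|_2\ge\|\bu\|_2^2/\max_I\|\bu[I]\|_2$, we obtain
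\begin{equation}\label{eq:fill}
\val(\cF_h,\bc)\ge\sum_I\|\bc[I]\|_2=\|\bc-\bu\|_1+\sum_I\|\bu[I]\|_2\ge\|\bc-\bu\|_1+\sqrt{\lambda/2}\,\|\bu\|_2 .
\end{equation}

\textbf{The value of a placement.} We have $\val(\pi(\cB_h),\bc)\le\|\bc-\bu\|_1+Z$, where
\[
Z:=\val(\pi(\cB_h),\bu)=\sum_{k\notin\{k_i\}}\bxi[k]\bu[k]+\max_{\bz\in\cB_h}\sum_i\bxi[k_i]\bu[k_i]\bz[i].
\]
The first sum has mean zero, and $\EE\sum_i\bu[k_i]^2=\|\bu\|_2^2/M$. Apply Lemma~\ref{lem:prob}(a) conditionally on the $k_i$, and then Jensen's inequality and \eqref{eq:M}. This gives $\EE Z\le\|\bu\|_2$.

Changing $\bxi[k]$ changes $Z$ by at most $2|\bu[k]|$. Changing $k_i$ affects two coordinates of group $i$, so it changes $Z$ by at most four times the Euclidean norm of $\bu$ on that group. The squares of these bounds sum to $20\|\bu\|_2^2$. By Lemma~\ref{lem:prob}(b), for $\lambda\ge24$,
\[
\PP\big[Z>\sqrt{\lambda/2}\,\|\bu\|_2\big]\le\exp\big(-(\sqrt{\lambda/2}-1)^2/10\big)\le e^{-\lambda/40}.
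\]
Together with \eqref{eq:fill}, this proves \eqref{eq:one}.

\textbf{All objectives at once.} For a fixed $\bc$, independence of the placements gives
\[
\PP\big[|\Exc_h(\bc)|\ge3d^2\big]\le\big(|\Sigma|e^{-\lambda/40}\big)^{3d^2}\le2^{-3d^2}.
\]
The set $\Exc_h(\bc)$ depends on $\bc$ only through the order in which $\bc$ ranks $\{\pm1\}^N$. That order is determined by the signs of $\langle\bc,\bv\rangle$ for $\bv\in\{-1,0,1\}^N$. By Lemma~\ref{lem:signs}, there are at most $(2\cdot3^N+1)^N\le2^{2d^2}$ such sign patterns. A union bound over one representative of each pattern, and over $h$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
The union of the sets $\Lambda_j$ has fewer than $3bd^2<\lambda^s$ elements. By solving a linear system, we find a nonzero $Q\in\FF_q[Z_0,\dots,Z_{s-1}]$ that vanishes on this union and has degree below $\lambda$ in each variable.

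Let $w$ be a key as in the statement. The univariate polynomial $Q(f_{w,0},\dots,f_{w,s-1})$ has degree at most $s(\lambda-1)^2\le r$. It vanishes at more than $r$ of the points $\gamma_j$, so it is zero. Reducing modulo $E$ shows that $f_w$, as an element of the field $\FF_q[Y]/(E)$, is a root of
\[
Q^*(Z):=Q(Z,Z^\lambda,\dots,Z^{\lambda^{s-1}}).
\]
Distinct monomials of $Q$ give distinct powers of $Z$. Hence $Q^*$ is nonzero and has degree below $\lambda^s$. The roots of a polynomial over a finite field of characteristic two can be found deterministically, in time polynomial in the degree and in the logarithm of the field size \cite{Ber}. We output the roots whose coefficients lie in $\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
\textbf{Size.} Unfold the definition of $\cS_{i,w}$ from the root. Call a node \emph{open} if the recursion stops there with a thin set. An element of $\cS_{i,w}$ is specified by choosing the contents of the open nodes, and these choices are independent of one another. Stage $0$ has one open node, and stage $n+1$ has none.

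For $1\le i\le n$, an open leaf is a child of $v_i$. An open internal node $v_p$ has a parent $v_{p'}$ with $p'\le i<p$. Subtrees are intervals of the preorder, so $v_{p'}$ is $v_i$ or an ancestor of $v_i$. Hence at most $bD$ nodes are open. By Lemma~\ref{lem:place} and the identity $b^2r^D=d^{1/D}$,
\[
\ln|\cX_G|\le\ln(n+2)+\lambda+bD\cdot3br^D\le4D\,d^{1/D}.
\]
This gives $\log|\cX_G|\le d^{2/D}$ for large $\lambda$.

\textbf{Subroutines.} The description of $\cX_G$ consists of the placements, the data defining the code, and the circuit $G$. We optimize over $\cF_h$ by dynamic programming on the right endpoint and the number of intervals.

To optimize over $\cB_{h+1}$, we compute for each block its best filler and its best element of $\bigcup_\sigma\pi_{h,\sigma}(\cB_h)$. We use the latter in the at most $r$ blocks with the largest positive gains. This takes $b|\Sigma|$ optimizations over $\cB_h$. Since $D$ is constant, the total time is polynomial.

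We can therefore compute any set $\Exc_h(\bc)$ in polynomial time. Given $(i,w)$, we can also optimize over $\cS_{i,w}$, by deriving the earlier keys and optimizing separately at each open node.

\textbf{The algorithm.} Maximizing over $\cX_G$ is the same as maximizing over $\bigcup_{i,w}\cS_{i,w}$. Given $\bc$, proceed as follows.
\begin{enumerate}
\item Make stage $0$ a candidate.
\item For each $i\in[n]$, and each of the at most $|\Sigma|^D$ choices of symbols on the path to $v_i$, pull $\bc$ back to $v_i$. Call its blocks $\bc_1,\dots,\bc_b$. Run Lemma~\ref{lem:decode} with $\Lambda_j=\Exc_{h-1}(\bc_j)$, where $h$ is the height of $v_i$. Make $(i,w)$ a candidate for each key $w$ returned.
\item Optimize over $\cS_{i,w}$ for every candidate, and return the best vector found.
\end{enumerate}
By Lemma~\ref{lem:place}, the sets $\Lambda_j$ are always small enough for Lemma~\ref{lem:decode}. So the algorithm runs in polynomial time. Every vector it considers is feasible, and by Lemma~\ref{lem:back} some candidate attains the optimum.
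\end{proof}

\section{Deferred Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:unpred}]
Let leaf $\ell$ be the $j$-th child of $v_p$. The pair $(w_p,\ba_p)$ is obtained from the uniform key $w_{n+1}$ by at most $n$ applications of $G$. Replace their outputs by uniform strings one at a time, starting with $G(w_{n+1})$. At each replacement, the input of $G$ is uniform. Since $n$ is polynomial, $(w_p,\ba_p)$ is indistinguishable from uniform.

The key $w_p$ efficiently determines $w_1,\dots,w_{p-1}$ and $\ba_1,\dots,\ba_{p-1}$. All ancestors of leaves $1,\dots,\ell$ have index at most $p$. Thus $W_\ell$ is an efficient function of $w_p$ and $\ba_p[1],\dots,\ba_p[j-1]$. Also, $\bz_*[\kappa_\ell]$ equals $\ba_p[j]$ times a sign computed from $w_p$.

If $(w_p,\ba_p)$ is uniform, then $\bz_*[\kappa_\ell]$ is a uniform sign independent of $W_\ell$, and the two pairs in the statement have the same law. Each pair is indistinguishable from its version under a uniform $(w_p,\ba_p)$, which proves the lemma.
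\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The set.} Choose $D$ so that $\delta:=2/D<\min\{\alpha,\varepsilon/2\}$. The set $\cX_G$ has dimension $d_D$, and it satisfies $\log|\cX_G|\le d_D^\delta$ and $L\ge d_D^{1/2-\delta}$. Let
\[
J:=\big\lfloor d_D^{(\alpha-\delta)/(1-\alpha)}\big\rfloor,\qquad\cX:=\cX_G^J,\qquad d:=Jd_D .
\]
The family $\cX$ is tractable, since we can optimize over each factor separately. The choice of $J$ gives $Jd_D^\delta\le d^\alpha\le2Jd_D^\delta$. Hence $\log|\cX|\le d^\alpha$, and for large $\lambda$,
\begin{equation}\label{eq:JL}
d^{(1+\alpha)/2}\le\sqrt2\,Jd_D^{(1+\delta)/2}\le\sqrt2\,JL\,d_D^{3\delta/2}\le JL\,d^{\varepsilon}.
\end{equation}

\textbf{The adversary.} Draw an independent final key for each factor. Let $\bz_*\in\{\pm1\}^d$ be the concatenation of the resulting vectors, and let $\bx_*=(\boldsymbol1+\bz_*)/2\in\cX$. List the leaf coordinates $\kappa_1,\dots,\kappa_{JL}$ one factor after another. Lemma~\ref{lem:unpred} holds for this longer list, because a test can sample the other factors itself.

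Put $K:=\min\{T,JL\}$ and $m:=\lfloor T/K\rfloor\ge T/(2K)$. The adversary plays $K$ phases of $m$ rounds, followed by zero losses. In phase $\ell$, it draws an independent uniform sign $\rho_t$ for each round. Let $R_\ell$ be the sum of these signs, and let $\mathrm{sgn}(0):=1$. The adversary plays
\[
\by_t:=-g_t\,\boldsymbol e_{\kappa_\ell},\qquad\text{where } g_t:=\bz_*[\kappa_\ell]\cdot\mathrm{sgn}(R_\ell)\cdot\rho_t .
\]
These vectors lie in $\cY$ and can be sampled efficiently.

\textbf{The regret.} Comparing the learner with $\bx_*$ gives
\begin{equation}\label{eq:reg}
\Regret(T)\ge\sum_{\ell=1}^K\sum_{t\in\text{phase }\ell}g_t\big(\bx_*[\kappa_\ell]-\bx_t[\kappa_\ell]\big)
=\frac12\sum_{\ell=1}^K|R_\ell|-\sum_{\ell=1}^K\sum_{t\in\text{phase }\ell}g_t\big(\bx_t[\kappa_\ell]-\tfrac12\big).
\end{equation}
By Lemma~\ref{lem:prob}(c), the first term has expectation at least $\frac K2\sqrt{m/2}\ge\frac14\sqrt{KT}$.

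For each $\lambda$, take the round $t$ that maximizes $|\EE[g_t(\bx_t[\kappa_\ell]-\frac12)]|$, where $\ell$ is its phase. An efficient circuit can sample this bounded quantity from $(W_\ell,\bz_*[\kappa_\ell])$, by drawing the signs $\rho$ and simulating the learner. It can also tell the learner $\kappa_\ell$ in advance.

If $\bz_*[\kappa_\ell]$ is replaced by $\zeta$, then $\zeta\cdot\mathrm{sgn}(R_\ell)$ is a uniform sign independent of $\rho$ and of the past. The signs $g$ in phase $\ell$ are then independent fair coins, and the expectation is zero. By Lemma~\ref{lem:unpred}, the true expectation is negligible.

Since $T$ is polynomial, the second term in \eqref{eq:reg} has expectation $o(1)$. The theorem now follows from \eqref{eq:JL}.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:tight}}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Assume $|\cX|\ge2$. By John's theorem, there is a centered ellipsoid $\mathcal E$ in the span of $\cX$ with $\mathcal E\subseteq\co(\cX\cup-\cX)\subseteq\sqrt d\,\mathcal E$. Let $U$ be a linear isomorphism onto this span that maps the Euclidean unit ball to $\mathcal E$. Then $\|U^{-1}\bx\|_2\le\sqrt d$ on $\cX$, and $\|U^\top\by\|_2\le1$ on $\cY$. For a standard Gaussian vector $\bg$, play
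\[
\bx_t\in\operatorname*{arg\,min}_{\bx\in\cX}\Big\langle U^{-1}\bx,\ \nu\bg+\sum_{\tau<t}U^\top\by_\tau\Big\rangle .
\]
By Pinsker's inequality, the laws of $\bx_t$ and $\bx_{t+1}$ are within total variation distance $1/(2\nu)$. Hence $\EE\langle\bx_t-\bx_{t+1},\by_t\rangle\le1/\nu$. Lemmas~\ref{lem:btl} and~\ref{lem:prob}(a) give
\[
\EE[\Regret(T)]\le\nu\sqrt{2d\ln|\cX|}+T/\nu .
\]
Choosing $\nu$ to balance the two terms proves the bound.

For efficiency, we hardwire $U^{-1}$. Its coefficients are at most $2^{\mathrm{poly}(d)}$, since it is bounded by $\sqrt d$ on a binary basis of the span. As $\mathcal E\subseteq[-1,1]^d$, distinct actions satisfy $\|U^{-1}(\bx-\bx')\|_2\ge1$. So, in any round, two perturbed losses are within $\theta$ of each other with probability at most $4^d\theta/\nu$. Polynomially many bits of precision therefore change the expected regret by at most $1$.
\end{proof}

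\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Statement 1 implies statement 2 by Theorem~\ref{thm:main}, with $\alpha=1/2$, $\varepsilon=1/8$ and $T=d$.

Assume statement 2. Let $\boldsymbol\mu_t:=\EE[\by_t\mid\by_1,\dots,\by_{t-1}]$ and $k:=64dT^2$. Consider an ideal learner that draws $k$ independent samples from the conditional law of $\by_t$, averages them into $\hat\by_t$, and plays a minimizer of $\langle\bx,\hat\by_t\rangle$ over $\cX$. By Lemma~\ref{lem:prob}(a),
\[
\EE\max_{\bx\in\cX}|\langle\bx,\hat\by_t-\boldsymbol\mu_t\rangle|\le\sqrt{2\ln(2|\cX|)/k}\le\frac1{4T}.
\]
Hence $\EE\langle\bx_t,\by_t\rangle\le\EE\min_{\bx}\langle\bx,\boldsymbol\mu_t\rangle+1/(2T)$. Summing over $t$ and using Lemma~\ref{lem:prob}(a) again, we bound the expected regret of the ideal learner by
\[
\frac12+\EE\max_{\bx\in\cX}\sum_{t=1}^T\langle\bx,\boldsymbol\mu_t-\by_t\rangle\le\frac12+\sqrt{2T\ln|\cX|}.
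\]

Pad the loss sequence with zeros to a length $T'<2T$ that is a power of two. Let $f$ map a uniform $t\in[T']$ and the adversary's random bits to $(t,\by_1,\dots,\by_{t-1})$. Take a polynomial $p\ge8kT^2$. Suppose that some efficient $I$ achieves distance at most $1/p$ in Lemma~\ref{lem:il} for infinitely many $\lambda$.

We replace each ideal sample by running $I$ on the history and computing $\by_t$ from the bits it returns. Since $\cX$ is tractable, the resulting learner is efficient. For those $\lambda$ and each $t$, the distance between a real and an ideal sample, averaged over histories, is at most $2T/p$. So the expected regret grows by at most $T\cdot2\cdot k\cdot2T/p\le1/2$. This contradicts statement 2. Hence no such $I$ exists, and Lemma~\ref{lem:il} gives statement 1.
\end{proof}

\section{Deferred Proof from Section~\ref{sec:lp}}\label{app:lp}

Let $V$ be the span of $\cX-\cX$.

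\begin{lemma}\label{lem:dim}
Assume \eqref{eq:lp}. For $\bu\in\co(\cX)$ and $\theta>0$, let $V_\theta$ be the space of all $\bv\in V$ with $\bv[i]=0$ whenever $\bu[i]\le\theta$. Then
\[
\dim V_\theta\le C/\theta,\qquad\text{where } C:=128\ln(64d)\ln(32|\cX|).
\]
\end{lemma}

\begin{proof}
Let $k=\dim V_\theta\ge1$. Sums below run over the indices with $\bu[i]>\theta$. By Lemma~\ref{lem:kw}, there are weights $\omega_i\ge0$ with sum $k$ such that
\[
(\bv,\bv'):=\sum_i\omega_i\,\bv[i]\bv'[i]/\bu[i]^2
\]
is an inner product on $V_\theta$, in which each functional $\bv\mapsto\bv[i]/\bu[i]$ has norm at most one. Let $\bg$ be a standard Gaussian vector of $V_\theta$ in this inner product. Put $R:=\sqrt{2\ln(64d)}$ and $\phi(\bx):=\sum_i\omega_i\bx[i]/\bu[i]$. We consider three events.

First, $(\bg,\bg)\ge k/4$ and $(\bg,\bu)\ge0$ with probability at least $3/32$, by the Paley--Zygmund inequality and symmetry.

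Second, $|\bg[i]|\le R\,\bu[i]$ for all $i$, except with probability at most $2de^{-R^2/2}=1/32$.

Third, for $\bx\in\cX$, the Gaussian variable $(\bg,\bx)$ has variance at most $(\bx,\bx)\le\phi(\bx)/\theta$, because $\bx$ is binary. Apply the exponential Markov inequality with parameter $\theta/(8R)$, and take a union bound. Except with probability at most $1/32$, every $\bx\in\cX$ satisfies
\begin{equation}\label{eq:lin}
(\bg,\bx)\le\frac{\phi(\bx)}{16R}+\frac{8R\ln(32|\cX|)}{\theta}.
\end{equation}
Both sides are affine in $\bx$, so \eqref{eq:lin} then holds on $\co(\cX)$.

Fix $\bg$ in all three events. The point $\bx=\bu+\bg/R$ is nonnegative, so it lies in $\co(\cX)$ by \eqref{eq:lp}. It satisfies $(\bg,\bx)\ge k/(4R)$ and $\phi(\bx)\le2k$. Substituting into \eqref{eq:lin} gives $k\le64R^2\ln(32|\cX|)/\theta$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Suppose that $\bx\mapsto\bx[\cI]$ is injective on $\cX$, and that $\|\bx[\cI]\|_1\le m$ on $\cX$. Let $Z_i$ be independent exponential variables of rate $\eta=\sqrt{(1+\ln d)/(8T)}$. Then \textsc{FTPL} with perturbation $-\sum_{i\in\cI}Z_i\bx[i]$ has expected regret $O(m\sqrt{T\log d})$.
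\end{lemma}

\begin{proof}
Fix a coordinate $i\in\cI$ that is not constant on $\cX$, and condition on the other perturbations. There are thresholds $a_t$ such that, almost surely, $\bx_t[i]=1$ exactly when $Z_i>a_t$. Every action's loss lies in $[-1,1]$, so $|a_{t+1}-a_t|\le2$. For every real $a$, we have $\PP[a<Z_i\le a+2]\le2\eta\,\PP[Z_i>a]$. Therefore
\[
\PP\big[\bx_t[i]\ne\bx_{t+1}[i]\big]\le2\eta\,\EE\big[\bx_t[i]+\bx_{t+1}[i]\big].
\]
Summing over $\cI$ and using injectivity gives $\PP[\bx_t\ne\bx_{t+1}]\le4\eta m$. Since $\EE\max_iZ_i\le(1+\ln d)/\eta$, Lemma~\ref{lem:btl} bounds the expected regret by $m(1+\ln d)/\eta+8\eta mT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The space $V$ can be computed by linear programming. The coordinate functionals on $V$ define a matroid on $[d]$. For each basis $\cI$ of this matroid, $\bx\mapsto\bx[\cI]$ is injective on $\cX$.

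Fix $\bu\in\co(\cX)$, and build a basis greedily in increasing order of $\bu[i]$. Exactly $\dim V_\theta$ of its elements have $\bu[i]>\theta$. By Lemma~\ref{lem:dim}, its total weight under $\bu$ is
\[
\int_0^1\dim V_\theta\,d\theta\le\int_0^1\min\{d,C/\theta\}\,d\theta\le1+C\ln d .
\]
By the minimax theorem, some point $\boldsymbol p$ of the matroid base polytope satisfies $\langle\boldsymbol p,\bx\rangle\le1+C\ln d$ for all $\bx\in\cX$. The ellipsoid method finds a minimizer of $\max_{\bx}\langle\boldsymbol p,\bx\rangle$, since linear optimization over both polytopes takes polynomial time.

Round $\boldsymbol p$ to a basis $\cI$ using Lemma~\ref{lem:swap}. Expanding $\prod_{i:\bx[i]=1}(1+(e-1)\mathbf 1[i\in\cI])$ gives $\EE\exp(\|\bx[\cI]\|_1)\le\exp((e-1)\langle\boldsymbol p,\bx\rangle)$. By Jensen's inequality,
\[
\EE\max_{\bx\in\cX}\|\bx[\cI]\|_1\le\ln|\cX|+(e-1)(1+C\ln d)=O(\log|\cX|\log^2d).
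\]
The regret bound follows from Lemma~\ref{lem:sparse}, in which $\eta$ does not depend on $m$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Standard inequalities]\label{lem:prob}\leavevmode
\begin{enumerate}
\item[(a)] If $Z_1,\dots,Z_k$ satisfy $\EE e^{aZ_i}\le e^{a^2v/2}$ for all real $a$, then $\EE\max_iZ_i\le\sqrt{2v\ln k}$. The condition holds for a centered Gaussian of variance at most $v$. It also holds for a sum of martingale differences lying in conditional intervals of lengths $2c_t$, with $v=\sum_tc_t^2$.
\item[(b)] (McDiarmid.) If $Z$ is a function of independent variables, and changing the $i$-th changes $Z$ by at most $c_i$, then $\PP[Z-\EE Z>a]\le\exp(-2a^2/\sum_ic_i^2)$ for $a>0$.
\item[(c)] (Khintchine.) A sum $R$ of $m$ independent uniform signs has $\EE|R|\ge\sqrt{m/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Be the leader \cite{KV}]\label{lem:btl}
If $\bx_t$ minimizes $\psi(\bx)+\sum_{\tau<t}\langle\bx,\by_\tau\rangle$ over $\cX$ for each $t$, then every $\bx_*\in\cX$ satisfies
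\[
\sum_{t=1}^T\langle\bx_t-\bx_*,\by_t\rangle\le\psi(\bx_*)-\min_{\cX}\psi+\sum_{t=1}^T\langle\bx_t-\bx_{t+1},\by_t\rangle .
\]
\end{lemma}

\begin{lemma}[\cite{KW}]\label{lem:kw}
If finitely many vectors $\boldsymbol a_i$ span $\RR^k$, there are weights $\omega_i\ge0$ with sum $k$ such that $\Omega=\sum_i\omega_i\boldsymbol a_i\boldsymbol a_i^\top$ is invertible and $\boldsymbol a_i^\top\Omega^{-1}\boldsymbol a_i\le1$ for all $i$.
\end{lemma}

\begin{lemma}[\cite{CVZ}]\label{lem:swap}
Given a point $\boldsymbol p$ of a matroid base polytope, a randomized polynomial-time algorithm outputs a basis $\cI$ with $\PP[S\subseteq\cI]\le\prod_{i\in S}\boldsymbol p[i]$ for every set $S$.
\end{lemma}

\begin{lemma}\label{lem:signs}
Any $k$ linear forms on $\RR^N$ realize at most $(2k+1)^N$ sign vectors in $\{-,0,+\}^k$.
\end{lemma}

\begin{proof}
Let $f(k,N)$ be the maximum count, so $f(0,N)=f(k,0)=1$. Each sign class is convex. A new nonzero form splits a class into at most three parts, and only if the class meets its kernel. Hence $f(k,N)\le f(k-1,N)+2f(k-1,N-1)$, and the bound follows by induction.
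\end{proof}

\end{document}
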